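# The full-batch adaptive moments method can diverge in linear hyperspectral unmixing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang and Xu recently applied the adaptive moments method (ADAM) and its mini-batch version (SADAM) to a log-determinant model of linear hyperspectral unmixing. They proved convergence under boundedness and moment-tracking assumptions. We determine how far the boundedness assumption can be weakened, for full-rank data, moment parameters $0<\rho_1<\sqrt{\rho_2}<1$ and step sizes $\tau_k=\tau_0/(k+1)^\gamma$ with $1/2<\gamma\le1$. With exact gradients, the condition $\tau_k\|(Q^k)^{-1}\|\to0$ on the iterates is enough for the gradients to vanish. Boundedness of $\tau_k\|(Q^k)^{-1}\|$ is not enough. For all such parameters, we construct a noiseless scene with a very large number of endmembers and a specially chosen, nearly singular initial matrix. On this instance the smallest singular value of $Q^k$ stays of order $\tau_k$, while the iterates, the objective and the gradient all tend to infinity. We also show that, with at least two endmembers, the assumptions of Zhang and Xu cannot hold together at any constant batch size below the full one.

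**Keywords:** linear hyperspectral unmixing; adaptive moments method; log-determinant barrier; diminishing step sizes; divergence

**Mathematics Subject Classification:** 65K10, 90C30, 37N40

## 1. Introduction

Linear hyperspectral unmixing (LHU) represents each pixel of an image as a convex combination of $p$ endmember spectra. After dimensionality reduction, the pixels form a matrix $Y=[y_1,\dots,y_n]\in\mathbb R^{p\times n}$, which we assume to have rank $p$. Let $\mathcal S_p$ be the probability simplex, and let $Q$ be the inverse of the unknown endmember matrix. Zhang and Xu [1] minimize

$$\psi(Q)=\frac12\sum_{i=1}^n\operatorname{dist}^2(Qy_i,\mathcal S_p)-\lambda\log|\det Q|\tag{1.1}$$

over $\Omega=\{Q:\det Q\ne0\}$, where $\lambda>0$. With $\Pi$ denoting the projection onto $\mathcal S_p$, the gradient is

$$\nabla\psi(Q)=\sum_{i=1}^n r_i(Q)y_i^\top-\lambda Q^{-\top},\qquad r_i(Q)=Qy_i-\Pi(Qy_i).\tag{1.2}$$

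They use the adaptive moments method (ADAM) [2] and a mini-batch version (SADAM). Their convergence theorem [1, Theorem 4.1] covers the step sizes

$$\tau_k=\tau_0/(k+1)^\gamma,\qquad \tau_0>0,\quad 1/2<\gamma\le1.\tag{1.3}$$

It assumes that the iterates stay bounded and away from singular matrices [1, Assumption 4.1 and Remark 4.1], and that the first moment tracks the gradient [1, Assumption 4.4]. The objective tends to $+\infty$ both at infinity and at the singular matrices. One might therefore expect the first assumption to hold automatically when the gradients are exact. We show that it does not.

The known failures of ADAM are mainly of two kinds. In the first, the function seen by the method changes from step to step. Periodic slopes can move ADAM in the wrong direction [3, 4], sampling can send it to infinity [5], and asymmetric noise biases its limit [6]. In the second, the gradient is exact but the step size is constant, which permits cycles [7, 8] and divergence [9]. Toint [9] notes that his construction does not apply to vanishing step sizes.

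On the positive side, there are a priori bounds for strongly convex problems [10], and convergence results when the Hessian grows subquadratically in the gradient norm [11]. For (1.1) this growth is quadratic. We know of no earlier example in which ADAM, with exact gradients and the steps (1.3), diverges on an objective with compact sublevel sets.

Our results hold for all moment parameters $0<\rho_1<\sqrt{\rho_2}<1$. These include the values $(0.82,0.99)$ used in [1] and the usual $(0.9,0.999)$.

1. **Only the full batch is covered by [1].** If $p\ge2$, the assumptions of [1] cannot hold together at a constant batch size smaller than $n$ (Proposition 3.1).
2. **A weaker assumption suffices.** With exact gradients, $\tau_k\|(Q^k)^{-1}\|=o(1)$ implies $\nabla\psi(Q^k)\to0$ (Theorem 4.1).
3. **The $o(1)$ cannot be replaced by $O(1)$.** This is the main result (Theorem 6.1). For a very large $p$ depending on $(\rho_1,\rho_2)$, there is a noiseless scene such that, for all values of the other parameters, a suitable nearly singular $Q^0$ gives

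$$\|Q^k\|\asymp S_k,\qquad \psi(Q^k)\asymp S_k^2,\qquad \|(Q^k)^{-1}\|\asymp\|\nabla\psi(Q^k)\|\asymp1/\tau_k.\tag{1.4}$$

Here $S_k=\tau_0+\dots+\tau_k$. No run of ADAM grows faster than order $S_k$.

Sections 2 and 3 treat ADAM and SADAM, and Section 4 proves the convergence result. Section 5 constructs a stable oscillation next to a logarithmic pole. Section 6 embeds it in (1.1), and Section 7 concludes.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\mathbf 1$ for an all-ones vector and $e_i$ for a standard basis vector. The relation $a_k\asymp b_k$ means that $a_k/b_k$ eventually lies between two positive constants. A linear map is *Hurwitz* if its eigenvalues have negative real parts. A fixed point is *attracting* if the Jacobian there has spectral radius less than one.

## 2. The adaptive moments method

Given inputs $g^k$, a constant $\delta>0$ and $m^0=v^0=0$, ADAM computes entrywise

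$$m^{k+1}=\rho_1m^k+(1-\rho_1)g^k,\qquad v^{k+1}=\rho_2v^k+(1-\rho_2)g^k\odot g^k,\tag{2.1}$$

$$\hat m^{k+1}=\frac{m^{k+1}}{1-\rho_1^{k+1}},\qquad \hat v^{k+1}=\frac{v^{k+1}}{1-\rho_2^{k+1}},\qquad d^k=\frac{\hat m^{k+1}}{\sqrt{\hat v^{k+1}+\delta}}.\tag{2.2}$$

For LHU, $g^k=\nabla\psi(Q^k)$ and $Q^{k+1}=Q^k-\tau_kd^k$. This is Algorithm 1 of [1]. Throughout, we assume (1.3) and $0<\rho_1<\sqrt{\rho_2}<1$, and we put $\theta=\rho_1/\sqrt{\rho_2}$. Note that $\tau_{k-i}\le(i+1)\tau_k$ and $\tau_kS_k\to0$.

**Lemma 2.1 (Basic bounds).**

1. *For arbitrary inputs, each entry of $d^k$ has modulus at most $((1-\rho_2)(1-\theta^2))^{-1/2}$.*
2. *On $\Omega$, $\|Q\|+\|Q^{-1}\|\le C(1+\|\nabla\psi(Q)\|)$. The sublevel sets of $\|\nabla\psi\|$ and of $\psi$ are compact subsets of $\Omega$.*

*Proof.* For (1), write $\rho_1^i=\theta^i\rho_2^{i/2}$ in the expansion of $m^{k+1}$ and apply the Cauchy–Schwarz inequality.

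For (2), we have $\langle\nabla\psi(Q),Q\rangle\ge\|QY\|^2-\sqrt n\|QY\|-\lambda p$. Since $Y$ has rank $p$, this bounds $\|Q\|$, and (1.2) then bounds $\|Q^{-1}\|$. Finally, $\psi(Q)\ge\|Q\|^2/C-C-\lambda\log|\det Q|$. $\square$

## 3. The stochastic adaptive moments method

SADAM works with $\varphi=\psi/n$. It draws a uniformly random batch $B_k\subset\{1,\dots,n\}$ and uses the input

$$g^k=\frac1{|B_k|}\sum_{i\in B_k}r_i(Q^k)y_i^\top-\frac\lambda n(Q^k)^{-\top}.$$

For $|B_k|=n$, this is ADAM with $\delta$ replaced by $n^2\delta$. The next result explains why we concentrate on that case.

**Proposition 3.1 (Constant batch sizes).** *Let $p\ge2$, let $|B_k|$ be a constant less than $n$, and suppose the SADAM iterates are well defined. Then the sums*

$$\sum_{k\ge1}\tau_k\mathbb E\|\hat m^k-\nabla\varphi(Q^k)\|^2\qquad\text{and}\qquad\sum_{k\ge1}\tau_k\mathbb E\|\nabla\varphi(Q^k)\|^2$$

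*are not both finite.*

Finiteness of the first sum is Assumption 4.4 of [1], and finiteness of the second is the conclusion of [1, Theorem 4.1]. So the assumptions of that theorem cannot all hold.

*Proof.* Suppose both sums are finite. Then $\sum\tau_k\mathbb E\|m^k\|^2<\infty$, and (2.1) gives $\sum\tau_k\mathbb E\|g^k\|^2<\infty$.

The conditional second moment of $g^k$ given $Q^k=Q$ is a continuous function of $Q$ that dominates $\|\nabla\varphi(Q)\|^2$. By Lemma 2.1 it attains its infimum. This infimum is zero because $\sum\tau_k=\infty$. Hence every batch gradient vanishes at some $Q$.

Comparing batches that differ in one index shows that all the matrices $r_i(Q)y_i^\top$ coincide. They therefore equal $(\lambda/n)Q^{-\top}$, which has rank $p\ge2$. This is impossible. $\square$

## 4. Convergence analysis of ADAM

The following proof bounds the local curvature in terms of the gradient, as in [11], and ends with the descent argument of [1].

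**Theorem 4.1 (Convergence to stationarity).** *Suppose the ADAM iterates lie in $\Omega$ and $\tau_k\|(Q^k)^{-1}\|\to0$. Then they stay in a compact subset of $\Omega$, and $\nabla\psi(Q^k)\to0$.*

*Proof.* Put $G_k=1+\|g^k\|$. The steps have length $O(\tau_k)$. Thus, for large $k$, every $Q$ on the segment $[Q^k,Q^{k+1}]$ satisfies $\|Q^{-1}\|\le2\|(Q^k)^{-1}\|$. By Lemma 2.1,

$$\|\nabla\psi(Q)-g^k\|\le C\tau_k(1+\|(Q^k)^{-1}\|^2)=o(G_k).$$

Consequently $g^{k-i}-g^k=o(G_k)$ for each fixed $i$, and $G_{k-i}\le C_\kappa\kappa^iG_k$ for each $\kappa>1$. Averaging with geometric weights gives $\hat m^{k+1}=g^k+o(G_k)$ and, entrywise, $\hat v^{k+1}+\delta\le CG_k^2$. Since $d^k$ is bounded, we obtain

$$\psi(Q^{k+1})\le\psi(Q^k)-\tau_k\Big(\frac{\|g^k\|^2}{CG_k}-o(G_k)\Big).\tag{4.1}$$

For large $k$, the objective therefore decreases whenever $\|g^k\|\ge1$. When $\|g^k\|\le1$, the value $\psi(Q^{k+1})$ is bounded by (4.1) and Lemma 2.1. So the iterates stay in a compact sublevel set of $\psi$.

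On that set, $\|g^{k+1}-g^k\|=O(\tau_k)$, and the term $o(G_k)$ in (4.1) is $O(\tau_k)$. Summation gives $\sum\tau_k\|g^k\|^2<\infty$. It follows that $\|g^k\|^3$ has summable increments and so converges. Its limit is zero because $\sum\tau_k=\infty$. $\square$

## 5. A stable oscillation next to a pole

When some eigenvalues of the unknown matrix have size $\tau_k$, their logarithms dominate the gradient. After rescaling, the method behaves like ADAM with unit steps and $\delta=0$. We shall make one fast coordinate oscillate periodically. The other coordinates then receive periodic inputs, and their drift will hold the eigenvalues next to zero.

From now on, inputs are negative gradients and outputs are added to the position. On input $g$, the *unit filter* replaces $(m,v)$, where $v>0$, by

$$m'=\rho_1m+(1-\rho_1)g,\qquad v'=\rho_2v+(1-\rho_2)g^2,$$

and outputs $m'/\sqrt{v'}$.

Suppose a nonzero vector $g=(g_0,\dots,g_{N-1})$ is fed in periodically. The moments then converge geometrically to periodic values. Let $\Phi_r(g)$ be the limiting output on input $g_r$, and define the *drift* $D(g)=\sum_r\Phi_r(g)$, as is done in [4] for $N=3$. These functions are real analytic on $\mathbb R^N\setminus\{0\}$, odd, and positively homogeneous of degree zero. The drift is invariant under cyclic shifts. If $g_r=0$, then $\partial_rD(g)>0$, because the second moments depend on $g_r$ only through $g_r^2$.

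Part (1) of the next lemma is a form of the bias discovered in [3]. It would fail if $D(g)$ always had the sign of $\sum_rg_r$.

**Lemma 5.1 (Drift).** *There is $N\ge6$ with the following properties.*

1. *The regular zeros of $D$, meaning the zeros with $\nabla D\ne0$, span $\mathbb R^N$.*
2. *Some $g^*=(1,-s,0,\dots,0)$ satisfies $D(g^*)=0$, and the points $b_r=\sum_{i<r}\Phi_i(g^*)$, $0\le r<N$, are distinct.*
3. *The closed convex cone $\Xi$ generated by the gradients of $D$ spans $\mathbb R^N$ and contains a line $\mathbb R\xi^0$.*

*Proof.* (1) Take $N=3L$. Let $g_0=1$ and $g_L=g_{2L}=-s$, with all other entries zero. A zero input multiplies the output by $\theta$, so

$$D(g)=(\Phi_0+\Phi_L+\Phi_{2L})(1+\theta+\dots+\theta^{L-1}).$$

This is positive for $s=0$. For $s=1/2$ and $L\to\infty$, the three outputs tend to $(1,-1,-1)$ times $(1-\rho_1)/\sqrt{1-\rho_2}$. So for large $L$ there is a zero with $0<s<1/2$. It is regular because $g_1=0$. Its cyclic shifts span $\mathbb R^N$, since they form a strictly diagonally dominant matrix.

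(2) The drift of $(1,-s,0,\dots,0)$ is positive at $s=0$ and negative for large $s$. At a zero, $\Phi_r=\theta^{r-1}\Phi_1$ for $1\le r<N$. If $\Phi_1$ vanished, then all outputs, and hence all inputs, would vanish. Thus $b_1,\dots,b_{N-1},b_0$ is strictly monotone.

(3) The drift is not constant, as $D(\pm\mathbf 1)=\pm N$. If some $e\ne0$ were orthogonal to $\Xi$, then $D(g)=\lim_{t\to\infty}D(g+te)=D(e)$ for all $g\notin\mathbb Re$, a contradiction.

If $\Xi$ contained no line, some $e$ would satisfy $\langle e,\xi\rangle\ge\|\xi\|$ on $\Xi$. Since $\langle g,\nabla D(g)\rangle=0$, the gradient would vanish near $e$. Analyticity would again make $D$ constant. $\square$

We fix $N$, $g^*$, $b_r$ and $\xi^0$. We shall twice use a discrete form of the standard singular perturbation estimate [12, Chapter 11].

**Lemma 5.2 (Two time scales).** *Let $F$ and $V$ be smooth near $(z^*,0)$. Suppose $z^*$ is an attracting fixed point of $F(\cdot,0)$, and let $z(h)$ be its continuation to $F(\cdot,h)$. Suppose $h\mapsto V(z(h),h)$ vanishes at $0$ and has a Hurwitz derivative there. Consider a finite or infinite sequence with*

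$$\|z_{t+1}-F(z_t,h_t)\|\le\varepsilon,\qquad\|h_{t+1}-h_t-\eta V(z_t,h_t)\|\le\eta\varepsilon.$$

*If $\eta>0$, $\varepsilon$, $\|z_0-z^*\|$ and $\|h_0\|$ are all below a fixed threshold, then*

$$\|h_t\|\le C(\|h_0\|+\eta\|z_0-z^*\|+\varepsilon),\qquad \|z_t-z^*\|\le C(\|h_0\|+\|z_0-z^*\|+\varepsilon).\tag{5.1}$$

*The threshold and $C$ depend only on $F$ and $V$. For $\varepsilon=0$, the point $(z^*,0)$ is attracting and the sequence converges to it.*

*Proof.* Let $H$ be the Hurwitz derivative. Choose $\kappa>0$ and norms in which $\|\partial_zF(z^*,0)\|\le1-3\kappa$ and $\|I+\eta H\|\le1-2\kappa\eta$ for small $\eta$. Put $a_t=\|z_t-z(h_t)\|$. In a fixed neighborhood of $(z^*,0)$,

$$a_{t+1}\le(1-\kappa)a_t+C_1(\eta\|h_t\|+\varepsilon),\qquad \|h_{t+1}\|\le(1-\kappa\eta)\|h_t\|+C_1\eta(a_t+\varepsilon).$$

Hence $W_t=\|h_t\|+2C_1\eta a_t/\kappa$ satisfies $W_{t+1}\le(1-\kappa\eta/2)W_t+C_2\eta\varepsilon$. This gives the first bound in (5.1), and the inequality for $a_t$ gives the second. By induction, these bounds keep the sequence in the neighborhood. For $\varepsilon=0$, the map contracts $W$, which is a norm in the coordinates $(z-z(h),h)$. $\square$

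For a smooth $u:\mathbb R\to\mathbb R$, let $\mathcal T_u$ act on $(b,m,v)$ by feeding $u(b)$ to the unit filter and adding the output to $b$. If

$$u(b_r)=g_r^*\qquad(0\le r<N),\tag{5.2}$$

then the points $b_r$, with the periodic moments, form a cycle of $\mathcal T_u$. Let $o^*$ be its state at $b_0$. For $c\in\mathbb C^J$ with nonreal entries, define

$$u_c(b)=\frac{d}{db}\sum_{j=1}^J\log|c_j+b|=\operatorname{Re}\sum_{j=1}^J\frac1{c_j+b}.$$

The next lemma makes the cycle attracting, and also reachable from states with a very large second moment. As in [9], we prescribe an orbit and then fit a function to it.

**Lemma 5.3 (Oscillator).** *There are a multiple $J\ge6N$ of $2N$, numbers $b_-\in\mathbb R$ and $v_->\varepsilon_1>0$, and a nonempty relatively open subset $\mathcal O$ of*

$$\{c\in\mathbb C^J:\ \operatorname{Im}c_j>0,\ \text{the }c_j\text{ are distinct},\ u_c\text{ satisfies (5.2)}\}$$

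*with the following property. For $c\in\mathcal O$, the state $o^*$ is an attracting fixed point of $\mathcal T_{u_c}^N$. For every sufficiently large multiple $\nu$ of $N$, its basin contains*

$$\mathcal Z_\nu=\{(b,m,v):\ |b-b_-|\le\varepsilon_1,\ |m|\le\nu,\ |\rho_2^\nu v-v_-|\le\varepsilon_1\}.$$

*Proof.* **Step 1: a reference orbit.** Let $0<a<1$ and $v_-=1-a^2$. Feed the input $a$ at all times $k<0$, and the periodic input $g^*$ from time $0$ on. For $k\le0$, take the moments to be $\tilde m_k=a$ and $\tilde v_k=a^2+v_-\rho_2^k$. Define positions by

$$\tilde b_{k+1}-\tilde b_k=\tilde m_{k+1}/\sqrt{\tilde v_{k+1}},$$

normalized so that $\tilde b_{tN+r}\to b_r$ as $t\to\infty$. Let $b_-=\lim_{k\to-\infty}\tilde b_k$.

Every increment is strictly increasing in $a$. For $k<0$ this follows from the formulas. For $k\ge0$ it follows from $\tilde v_0=1$ and $\rho_1>0$. Hence the difference of any two of the points $b_-,\tilde b_k,b_r$ is strictly monotone in $a$, unless both are cycle points. We may thus choose $a$, outside a countable set, so that all these points are distinct.

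The compact sets

$$Z_-=\{b_-\}\cup\{\tilde b_k:k<0\},\qquad Z_r=\{b_r\}\cup\{\tilde b_{tN+r}:t\ge0\}$$

are now pairwise disjoint. Choose a smooth $u_0$ equal to $a$ near $Z_-$ and to $g_r^*$ near each $Z_r$. The reference orbit is an orbit of $\mathcal T_{u_0}$.

**Step 2: attraction.** Let $\zeta$ be a smooth cutoff equal to $1$ near $b_2$, and equal to $0$ near $Z_-$ and the other $b_r$. Put $u_\eta=u_0-\eta(b-b_2)\zeta$. Observe the state once per period, when it is near $b_2$, and set $z=(m,v)$ and $h=\eta(b-b_2)$.

In a neighborhood of the cycle that does not depend on $\eta$, the next $N$ inputs are $g_2^*-h,g_3^*,\dots$. So Lemma 5.2 applies with $\varepsilon=0$ and $V(z(h),h)=D(g^*-he_2)$, whose derivative at $0$ is negative. Dividing the first bound in (5.1) by $\eta$ shows that the cycle attracts a neighborhood that does not depend on $\eta$.

The reference orbit enters this neighborhood in finite time. For a small fixed $\eta$, the basin of $o^*$ therefore contains a closed ball $\mathcal B$ around $(\tilde b_0,a,1)$. This inclusion and the attraction persist for every $u$ that satisfies (5.2) and is $C^1$-close to $u_\eta$ on a large compact interval $I$.

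**Step 3: entry from $\mathcal Z_\nu$.** Suppose $|u-a|\le\varepsilon_1$ on a fixed neighborhood of $Z_-$, and start from $\mathcal Z_\nu$ at time $-\nu$. While $k\le0$ and the position stays in that neighborhood,

$$|m_k-\tilde m_k|\le\varepsilon_1+(\nu+1)\rho_1^{k+\nu},\qquad |v_k/\tilde v_k-1|\le C(\varepsilon_1+\rho_2^\nu).$$

Since $\tilde v_k\ge v_-\rho_2^k$, summing the output errors gives $|b-\tilde b_k|\le C(\varepsilon_1+\nu^2\rho_2^{\nu/2})$ at time $k$. For small $\varepsilon_1$ and large $\nu$, the position thus stays in the neighborhood, and the state lies in $\mathcal B$ at time $0$.

**Step 4: logarithmic form.** Approximate $\exp\int u_\eta$ in $C^2(I)$ by a real polynomial $P_1$ with the same values and first derivatives at the $b_r$. Let $P_0(b)=\prod_r(b-b_r)$. Choose an even $l\ge6$ with $J:=Nl>\deg P_1$, and put

$$P=P_1^2+\varepsilon^2P_0^{2l}.$$

This polynomial has degree $2J$ and is positive on $\mathbb R$. Its roots solve $P_1/P_0^l=\pm\mathrm i\varepsilon$, so they are simple for all but finitely many $\varepsilon>0$. Thus $P(b)=\varepsilon^2\prod_j|c_j+b|^2$, with distinct $c_j$ in the upper half-plane.

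The function $u_c=P'/(2P)$ satisfies (5.2). It is as close to $u_\eta$ in $C^1(I)$ as we wish, if the approximation is accurate and $\varepsilon$ is small. The same closeness holds for nearby $c$. $\square$

We now add the slow coordinates. Let $c\in\mathcal O$. For small $h\in\mathbb C^J$, let $b_r(h)$ be the positions in the attracting cycle for $u_{c+h}$. A coordinate that moves the eigenvalues in a direction $w\in\mathbb C^J$ receives the periodic input

$$A_hw=\Big(\operatorname{Re}\sum_j\frac{w_j}{c_j+h_j+b_r(h)}\Big)_{0\le r<N}.$$

Write $A=A_0$. Since $A\mathbf 1=g^*$, we have the real decomposition $\mathbb C^J=\mathbb R\mathbf 1\oplus X_0$, where $X_0=\{h:(Ah)_0=0\}$. The $X_0$-component of $w$ is $w^\circ=w-(Aw)_0\mathbf 1$. For $Aw\ne0$, the drift of the coordinate defines the vector field

$$V_w(h)=D(A_hw)\,w^\circ\qquad(h\in X_0\text{ small}).$$

Let $b_r'$ be the derivative of $b_r(\cdot)$ at $0$, and put

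$$\beta_r(w,h)=\operatorname{Re}\sum_j\frac{w_j(h_j+b_r'h)}{(c_j+b_r)^2},\qquad \beta_\xi=\sum_r\xi_r\beta_r,\qquad T_{w,\xi}h=-\beta_\xi(w,h)\,w^\circ.$$

Then $V_w'(0)=T_{w,\nabla D(Aw)}$.

Let $\mathcal R$ be the complex span of the $2N$ functions $(z+b_r)^{-1}$ and $(z+b_r)^{-2}$. A nonzero member of $\mathcal R$ has fewer than $2N$ zeros, so the corresponding $2N$ functionals $w\mapsto\sum_jw_jR(c_j)$ are independent. In particular, $A$ is onto. The common kernel $\mathcal K$ of these functionals is a complex subspace of real codimension $4N$, and $\mathcal K\subset\ker A\subset X_0$. For $f\in\mathcal K$,

$$\beta_\xi(f,h)=\operatorname{Re}\sum_jf_jh_jR_\xi(c_j),\qquad R_\xi(z)=\sum_r\xi_r(z+b_r)^{-2}.\tag{5.3}$$

**Lemma 5.4 (Nondegeneracy).** *One can choose $c\in\mathcal O$ so that the following hold.*

1. *The symmetric form $\beta_{\xi^0}$ on $\mathcal K$ is nondegenerate.*
2. *If $0\ne h\in\ker A$, then $\beta_r(f,h)\ne0$ for some $r$ and some $f\in\mathcal K$.*
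3. *If $0\ne h\in X_0$, then $\beta_r(f,h)\ne0$ for some $r$ and some $f\in\ker A$.*

*Proof.* The holomorphic functions $\sigma_r(c)=\sum_j(c_j+b_r)^{-1}$ have independent differentials. They are therefore part of a local coordinate system, in which $\mathcal O$ is given by $\operatorname{Re}\sigma_r=g_r^*$. Consequently no nonzero rational function of $c$ vanishes on an open piece of $\mathcal O$. Moreover, the numbers $t_r=\operatorname{Im}\sigma_r<0$ can locally be varied freely.

Let $R^{(1)},\dots,R^{(2N)}$ be a basis of $\mathcal R$, and consider the matrix

$$\Big(\sum_jR^{(i)}(c_j)R^{(l)}(c_j)/R_{\xi^0}(c_j)\Big)_{i,l}.\tag{5.4}$$

Its determinant is a nonzero rational function of $c$. Indeed, suppose $c$ consists of $2N$ generic points, each repeated $J/(2N)$ times. Then (5.4) is congruent to an invertible diagonal matrix. We can therefore choose $c\in\mathcal O$ so that all $R_{\xi^0}(c_j)\ne0$, the matrix (5.4) is invertible, and the three points $(b_r,1/t_r)$, $r=2,3,4$, are not collinear.

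Consider the nondegenerate complex bilinear form $\sum_jf_jh_jR_{\xi^0}(c_j)$ on $\mathbb C^J$. The space $\mathcal K$ is the orthogonal complement of a subspace with Gram matrix (5.4). So this form and its real part are nondegenerate on $\mathcal K$, which proves (1).

For (2) and (3), suppose that $\beta_r(f,h)=0$ for all $f\in\mathcal K$ and all $r$. By (5.3), for each $r$ there is $Y_r\in(z+b_r)^2\mathcal R$ with $h_j=Y_r(c_j)$ for all $j$. A nonzero difference $Y_r-Y_{r'}$ has at most $2N+1<J$ zeros, so all the $Y_r$ coincide. Their common value has no pole at any $-b_r$ and is $O(z)$ at infinity. Hence

$$h=a_0\mathbf 1+a_1c\qquad\text{with }a_0,a_1\in\mathbb C.$$

Assume first that $Ah=0$. We have $(Ah)_r=\operatorname{Re}[(a_0-a_1b_r)\sigma_r]+J\operatorname{Re}a_1$. For $r=2,3,4$, where $\sigma_r=\mathrm it_r$, this gives

$$\operatorname{Im}a_0-b_r\operatorname{Im}a_1=J\operatorname{Re}a_1/t_r.$$

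Noncollinearity forces $a_1=0$ and $\operatorname{Im}a_0=0$. The equation for $r=0$ then gives $a_0=0$, which proves (2).

Assume instead that $h\in X_0$ and that every $\beta_r(\cdot,h)$ vanishes on $\ker A$. With $\kappa_r=a_0-a_1b_r+b_r'h$,

$$\beta_r(f,h)=\operatorname{Re}\Big[a_1\sum_j\frac{f_j}{c_j+b_r}+\kappa_r\sum_j\frac{f_j}{(c_j+b_r)^2}\Big].$$

On $\ker A$, the first sum takes any imaginary value and the second independently takes any complex value. So $a_1$ is real and $\kappa_r=0$. The derivative of $A_h\mathbf 1$ in the direction $h$ is then $-a_1g^*$.

Now $b_{r+1}(h)-b_r(h)=\Phi_r(A_h\mathbf 1)$, and $\Phi_r$ is homogeneous of degree zero. Hence $b_r'h$ does not depend on $r$. The equations $\kappa_r=0$ give $a_1=0$ and $a_0\in\mathbb R$. Thus $h\in\mathbb R\mathbf 1\cap X_0=\{0\}$, which proves (3). $\square$

We fix this $c$. The next proof stabilizes one eigenvalue at a time, in the manner of Fisher and Fuller [13].

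**Proposition 5.1 (Stabilizing directions).** *There are finitely many $w^i$ in the open unit polydisc, with $Aw^i\ne0$, and weights $s_i>0$ such that the vectors $V_{w^i}(0)$ span $X_0$,*

$$\sum_is_iV_{w^i}(0)=0,\qquad\text{and}\qquad\sum_is_iV_{w^i}'(0)\text{ is Hurwitz}.$$

*Proof.* Let $\mathcal C$ be the convex cone generated by the pairs $(V_w(0),V_w'(0))$ with $Aw\ne0$, and let $\mathcal M=\{H:(0,H)\in\overline{\mathcal C}\}$. The closed convex cone $\mathcal M$ contains $T_{w,\xi}$ in two cases:

- (a) $Aw$ is a regular zero of $D$, and $\xi=\nabla D(Aw)$.
- (b) $Aw=0$ and $\xi\in\Xi$.

Case (a) is immediate. For (b), take $\tilde w$ with $A\tilde w=g\ne0$. As $\varepsilon\downarrow0$, the pair associated with $\varepsilon V_{w+\varepsilon\tilde w}$ tends to $(0,T_{w,\nabla D(g)})$, and $T_{w,\xi}$ is linear in $\xi$. Both cases are preserved when an element of $\ker A$ is added to $w$.

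Call $H\in\mathcal M$ *good* if its restriction to its range $\mathcal F$ is Hurwitz. Then $X_0=\mathcal F\oplus\ker H$. We use the following rule to enlarge the range.

*Enlargement rule.* Let $H$ be good, and let $(w,\xi)$ be of type (a) or (b). Suppose $w^\circ\in h+\mathcal F$ with $0\ne h\in\ker H$, and $\beta_\xi(f,h)\ne0$ for some $f\in\mathcal F\cap\ker A$. Then some good operator has range $\mathcal F+\mathbb Rh$.

To prove the rule, add a multiple of $f$ to $w$ so that $\beta_\xi(w,h)>0$. The operator $H+\varepsilon T_{w,\xi}$ maps $X_0$ into $\mathcal F+\mathbb Rh$. On that space, the simple zero eigenvalue of $H$ moves to $-\varepsilon\beta_\xi(w,h)+O(\varepsilon^2)$. So the operator is good for small $\varepsilon>0$.

**Step 1: the range $\mathcal K$.** By Lemma 5.4(1), the real space $\mathcal K$ has a $\beta_{\xi^0}$-orthogonal basis $f^i$ with $\beta_{\xi^0}(f^i,f^i)=\epsilon_i\in\{\pm1\}$. Since $\pm\xi^0\in\Xi$, the operator $\sum_iT_{f^i,\epsilon_i\xi^0}$ lies in $\mathcal M$. It has range $\mathcal K$ and equals $-I$ there.

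**Step 2: the range $\ker A$.** Suppose $\mathcal K\subset\mathcal F\subsetneq\ker A$, and choose $0\ne h\in\ker H\cap\ker A$. Since $\Xi$ spans $\mathbb R^N$, Lemma 5.4(2) gives $f\in\mathcal K$ and $\xi\in\Xi$ with $\beta_\xi(f,h)\ne0$. Apply the rule with $w=h$, and repeat until $\mathcal F=\ker A$.

**Step 3: the range $X_0$.** Suppose $\ker A\subset\mathcal F\subsetneq X_0$. By Lemma 5.1(1), there is a pair $(w,\xi)$ of type (a) with $w^\circ\notin\mathcal F$. Let $h\ne0$ be the component of $w^\circ$ in $\ker H$. The rule applies unless $\beta_\xi(\cdot,h)$ vanishes on $\ker A$. In that case we first perturb $H$.

Write $H^{-1}$ for the inverse on $\mathcal F$. The form on the right of (5.3) has rank at least $2J-4N$ on $\mathbb C^J\times\mathbb C^J$. On $\mathcal K\times H^{-1}\ker A$ it therefore has rank at least $2J-9N>0$. So there is $f\in\mathcal K$ such that $\beta_\xi(f,H^{-1}\cdot)$ is nonzero on $\ker A$. By Lemma 5.4(3), there is $\xi'\in\Xi$ such that $\beta_{\xi'}(\cdot,h)$ is nonzero on $\ker A$. Choose $f'\in\ker A$ at which neither functional vanishes.

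For small $\varepsilon>0$, the operator $H+\varepsilon T_{f',\xi'}$ is good and has the same range $\mathcal F$. The component of $w^\circ$ in its kernel is

$$h_\varepsilon=h+\varepsilon\beta_{\xi'}(f',h)H^{-1}f'+O(\varepsilon^2).$$

Thus $\beta_\xi(f,h_\varepsilon)\ne0$, and the rule applies. Repeating this step yields a Hurwitz operator $H\in\mathcal M$.

**Step 4: exact balance.** If $Aw$ is a regular zero, then $D\circ A$ takes both signs arbitrarily close to $w$. The closure of the convex cone generated by the values $V_w(0)$ therefore contains $\pm w^\circ$ for all such $w$. These vectors span $X_0$, so that convex cone is dense and hence equals $X_0$.

Fix finitely many values that positively span $X_0$. Every small vector is a combination of them with small, strictly positive coefficients. Take an element of $\mathcal C$ close to $(0,H)$, and cancel its first component with such a combination. The derivative remains Hurwitz. Finally, $V_{tw}=tV_w$ for $t>0$, so the directions can be scaled into the polydisc. $\square$

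## 6. Divergence analysis of ADAM

We first realize the directions $w^i$ as coordinates of a matrix that is circulant over a finite group. Let $\Gamma=\mathbb Z_L^J\times\mathbb Z_L^J$ with $L\ge3$, and let $\omega\mapsto\omega'$ exchange the two factors. For a character $\chi$, put $\chi'(\omega)=\chi(\omega')$. Define

$$\chi_j(\omega)=e^{2\pi\mathrm i\omega_j/L}\quad(1\le j\le J),\qquad w(\omega)=\tfrac12\big(\chi_j(\omega)+\chi_j'(\omega)\big)_{j\le J}.$$

We call the $4J$ characters $\chi_j,\chi_j',\bar\chi_j,\bar\chi_j'$ *inner*, and all others *outer*. Let $\mathcal X=\{x\in\mathbb R^\Gamma:x_{\omega'}=x_\omega\}$. For $x\in\mathcal X$, put

$$x[\chi]=\sum_\omega x_\omega\chi(\omega),\qquad \ell(x)=\sum_\omega x_\omega w(\omega)=(x[\chi_j])_{j\le J}.$$

The numbers $x[\chi]$ are the eigenvalues of the normal matrix $(x_{a-b})_{a,b\in\Gamma}$. Since $w(0)=\mathbf 1$, the coordinate $x_0$ will be the oscillator. Let $\Gamma_1=\{\omega:Aw(\omega)\ne0\}$. Put $D_\omega=D(Aw(\omega))$ on $\Gamma_1$, and $D_\omega=0$ elsewhere.

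**Lemma 6.1 (Weights).** *For large $L$, there is $s\in\mathcal X$, positive on $\Gamma_1\setminus\{0\}$ and zero elsewhere, with two properties. The field $\sum_{\omega\in\Gamma_1}s_\omega V_{w(\omega)}$ vanishes at $0$ and has a Hurwitz derivative there. For every outer $\chi$,*

$$\mu_\chi:=\sum_\omega s_\omega D_\omega\big(\chi(\omega)-(Aw(\omega))_0\big)\ne0.$$

*Proof.* Every point of the unit disc is the midpoint of two points of the unit circle. So the vectors $w(\omega)$ become dense in the polydisc as $L\to\infty$.

Replace each $w^i$ of Proposition 5.1 by a nearby $w(\omega)$, and split its weight between $\omega$ and $\omega'$. Give very small symmetric weights to the rest of $\Gamma_1\setminus\{0\}$. Because the vectors $V_{w^i}(0)$ span $X_0$, a small change of the original weights restores exact balance. The weights with the first property thus form a nonempty open subset of the linear space

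$$E=\Big\{s\in\mathcal X:\ \operatorname{supp}s\subset\Gamma_1\setminus\{0\},\ \sum_\omega s_\omega D_\omega w(\omega)^\circ=0\Big\}.$$

It remains to show that no $\mu_\chi$ vanishes identically on $E$. If one did, there would be a real-linear map $\Lambda:\mathbb C^J\to\mathbb C$ with

$$\tfrac12(\chi+\chi')(\omega)=\Lambda w(\omega)\qquad\text{whenever }D_\omega\ne0.$$

The right side is a linear combination of inner characters. So a nontrivial combination of at most $4J+2$ characters would vanish on $\{D_\omega\ne0\}$.

The function $D\circ A$ is nonzero on an open subset of the polydisc. For large $L$, the set $\{D_\omega\ne0\}$ therefore contains a translate of the box $\{0,\dots,4J+1\}^{2J}$. Given two distinct characters, some operator of the form "unit shift in one coordinate minus a constant" annihilates the first and not the second. At most $4J+1$ such operators reduce the combination to a nonzero multiple of a single character. That multiple would vanish at the corner of the box, which is impossible. $\square$

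Fix $\Gamma$ and $s$. For positive rates $\alpha\in\mathcal X$, consider the recursion

$$x_\omega^{k+1}=x_\omega^k+\tau_k\alpha_\omega d_\omega^k,\qquad g_\omega^k=\frac14\sum_\chi\frac{\chi(\omega)}{x^k[\chi]}+\Delta_\omega^k.\tag{6.1}$$

Here $d_\omega^k$ is computed from the inputs $g_\omega^k$ by (2.1)–(2.2), with constants $\delta_\omega=\delta_{\omega'}>0$. The perturbations $\Delta^k\in\mathcal X$ are arbitrary, subject to $\|\Delta^k\|\le C_\Delta(1+\|x^k\|)$. The recursion preserves $\mathcal X$. The inner characters contribute exactly $\operatorname{Re}\sum_jw_j(\omega)/\ell_j(x^k)$ to $g_\omega^k$.

The cycle of Section 5 describes this recursion only at late times, when $\tau_{k+1}/\tau_k$ is close to one. We reach those times by making the first gradient huge. The second moment then immobilizes the method for as long as we wish. The persistence of a single spike in the denominator is also used in a stochastic lower bound in [14].

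**Proposition 6.1 (Trapping).** *There is $\eta>0$ such that the following holds whenever*

$$\alpha_0=1,\qquad|\alpha_\omega-\eta s_\omega|\le\eta^2\quad(\omega\ne0).\tag{6.2}$$

*For all $\tau_0,\gamma,\delta_\omega$ and $C_\Delta$, there is a nonempty open set of $x^0\in\mathcal X$ from which (6.1) is well defined for all $k$ and satisfies*

$$\|x^k\|\asymp S_k,\qquad\min_\chi|x^k[\chi]|\asymp\tau_k.$$

*Proof.* We choose, in this order, a large multiple $\nu$ of $N$, a small $\varepsilon$, a small $\eta$, and a large time $K$. Only $K$ depends on $\tau_0,\gamma,\delta_\omega$ and $C_\Delta$. Constants in $O(\cdot)$ depend only on the objects fixed so far and, from Step 2 on, on $\nu$. The symbol $o(1)$ refers to $K\to\infty$, uniformly in $k$. By (6.2), $\alpha[\chi]=1+O(\eta)$ for all $\chi$.

**Step 1: the waiting phase.** With $\delta=0$, the response of (2.1)–(2.2) to the inputs $1,0,0,\dots$ is

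$$\phi_k=\frac{(1-\rho_1)\sqrt{1-\rho_2^{k+1}}}{(1-\rho_1^{k+1})\sqrt{1-\rho_2}}\,\theta^k.$$

Put $t_k=\sum_{i\ge k}\tau_i\phi_i$, so that $t_0-t_1=\tau_0$. Let $\chi_0$ be the trivial character, which is outer, and let $\varsigma$ be the sign of the real number $\mu_{\chi_0}$. Define $G>0$ by

$$(1-\rho_2)\rho_2^{K-1}\tau_K^2G^2=v_-.$$

Define $x^*\in\mathcal X$ and $x^0=x^*-\varsigma t_0\alpha$ by

$$\ell(x^*)=\tau_K(c+b_-\mathbf 1),\qquad x^0[\chi_0]=\frac{\varsigma}{4G},\qquad x^*[\chi]=4t_0\frac{\mu_\chi}{|\mu_\chi|}\quad(\chi\ne\chi_0\text{ outer}).$$

These conditions are consistent, since $\mu_{\bar\chi}=\bar\mu_\chi$ and $\mu_{\chi'}=\mu_\chi$. With $k_0=K-\nu$, we claim that

$$d_\omega^k=\varsigma\phi_k+O(\rho_2^{(K-k)/2})\qquad(0\le k<k_0).\tag{6.3}$$

Suppose this holds at all times before some $k\le k_0$. Since $\tau_i\le(K-i+1)\tau_K$,

$$x_\omega^k=x_\omega^*-\varsigma t_k\alpha_\omega+O(\tau_K\alpha_\omega\nu\rho_2^{\nu/2}).\tag{6.4}$$

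The real part of $\ell_j(x^k)$ is thus $-\varsigma t_k(1+O(\eta))+O(\tau_K)$. Its imaginary part is at least $\frac12\tau_K\operatorname{Im}c_j-O(\eta t_k)$. Whatever the ratio $t_k/\tau_K$, it follows that $\tau_K/|\ell_j(x^k)|=O(1)$.

By (6.4), every outer eigenvalue has modulus at least $\tau_0/2$, except $x^0[\chi_0]$. Therefore $\tau_K(g_\omega^0-\varsigma G)=O(1)$, and $\tau_Kg_\omega^i=O(1)$ for $1\le i\le k$. This gives

$$\tau_Km_\omega^{k+1}=\varsigma(1-\rho_1)\rho_1^k\tau_KG+O(1),\qquad \tau_K\sqrt{v_\omega^{k+1}}=\sqrt{v_-}\,\rho_2^{(k+1-K)/2}+O(1).\tag{6.5}$$

For $k<k_0$ and large $\nu$, these estimates yield (6.3) at time $k$, completing the induction.

The argument also applies when $x^0$ is changed by at most $G^{-2}$. Such a change alters $1/x^0[\chi_0]$ by $O(1)$ and adds $o(\tau_K)$ to (6.4). This provides the open set.

**Step 2: capture by the cycle.** For $k\ge k_0$, write

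$$\ell(x^k)/\tau_k=c+h^k+b^k\mathbf 1\quad(h^k\in X_0,\ b^k\in\mathbb R),\qquad z^k=\big(b^k,(\tau_km_\omega^k,\tau_k^2v_\omega^k)_{\omega\in\Gamma_1}\big).$$

The quantities $\tau_{k_0}/\tau_K-1$, $t_{k_0}/\tau_K$ and $\rho_1^{k_0}\tau_KG$ are all $o(1)$. Since $w(0)^\circ=0$, (6.4) gives $h^{k_0}=O(\eta)$. By (6.4) and (6.5), we can fix $\nu$ so that $z^{k_0}$ lies in the compact set

$$\mathcal Z=\{z:(b,m_\omega,v_\omega)\in\mathcal Z_\nu\text{ for all }\omega\in\Gamma_1\}.$$

Define a *frozen step* on $z$, with $h$ held fixed, as follows. For each $\omega\in\Gamma_1$, feed $\operatorname{Re}\sum_jw_j(\omega)/(c_j+h_j+b)$ to a unit filter. Then add the output of filter $0$ to $b$. Let $F(z,h)$ be the result of $N$ frozen steps. Let $V(z,h)$ be the sum over $\omega\in\Gamma_1$ of $s_\omega w(\omega)^\circ$ times the total output of filter $\omega$ during these steps.

In a frozen step, $(b,m_0,v_0)$ follows $\mathcal T_{u_{c+h}}$. The other moments follow linear contractions driven by $b$. By Lemma 5.3, $F(\cdot,0)$ has an attracting fixed point $z^*$ whose basin contains $\mathcal Z$. Moreover, $V(z(h),h)=\sum_\omega s_\omega V_{w(\omega)}(h)$. By Lemma 6.1, the maps $F$ and $V$ satisfy the hypotheses of Lemma 5.2.

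We follow the recursion for as long as

$$|x^k[\chi]|\ge\tau_0/4\qquad\text{for all outer }\chi.\tag{6.6}$$

Lemma 2.1(1) gives $\|x^k-x^0\|=O(S_k)$, and $\tau_kS_k\to0$. So the outer characters and $\Delta^k$ contribute $o(1)$ to $\tau_kg^k$. The terms $\tau_k^2\delta_\omega$ and $\tau_k/\tau_{k+1}-1$, and the effect of bias correction, are also $o(1)$. Take $K$ so large that all these errors are below $\eta^2$. Coordinates outside $\Gamma_1$ have rates at most $\eta^2$ and bounded outputs.

Hence, for $k\equiv k_0\pmod N$, with $z^k$ in a fixed compact set and $h^k$ small,

$$z^{k+N}=F(z^k,h^k)+O(\eta),\qquad h^{k+N}=h^k+\eta V(z^k,h^k)+O(\eta^2).$$

The iterates of $F(\cdot,0)$ converge uniformly on $\mathcal Z$. So, for small $\eta$, a fixed number of periods brings $(z^k,h^k)$ within $\varepsilon$ of $(z^*,0)$. Lemma 5.2 then keeps it within $O(\varepsilon)$ at the start of every later period.

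**Step 3: the outer eigenvalues.** For outer $\chi$, let

$$\Lambda_\chi^k=x^k[\chi]-(A\ell(x^k))_0=\sum_\omega x_\omega^k\big(\chi(\omega)-(Aw(\omega))_0\big).$$

This differs from $x^k[\chi]$ by $O(\tau_k)$, and its term with $\omega=0$ vanishes. At time $k_0$, its component in the direction $\mu_\chi/|\mu_\chi|$ is at least $\tau_0/2$. This component changes by $o(1)$ during the fixed number of periods before capture.

After capture, the outputs of each $\omega\in\Gamma_1$ sum to $D_\omega+O(\varepsilon)$ over a period. Taking $\eta\le\varepsilon$, we get

$$\Lambda_\chi^{k+N}-\Lambda_\chi^k=\eta\tau_k\big(\mu_\chi+O(\varepsilon)\big).$$

For small $\varepsilon$, the component therefore grows by at least $\eta\tau_k|\mu_\chi|/2$ per period. Thus (6.6) never fails, and $|x^k[\chi]|\asymp S_k$.

Finally, the numbers $c_j+h_j^k+b^k$ are bounded, and their imaginary parts are bounded away from zero. So the inner eigenvalues have modulus of order $\tau_k$. $\square$

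The recursion (6.1) uses different rates for different coordinates, whereas ADAM uses a single rate. ADAM is essentially insensitive to the scale of its input, so a variable spread over many matrix entries moves faster than one spread over few. The next lemma uses this to produce the rates $\alpha_\omega$.

**Lemma 6.2 (Unequal rates from Hadamard matrices).** *There are a positive $\alpha\in\mathcal X$ satisfying (6.2), a number $\kappa>0$, and orthogonal matrices $U_a,\tilde U_a$ ($a\in\Gamma$) such that every nonzero entry of $U_a^\top\tilde U_b$ equals $\pm1/(\kappa\alpha_{a-b})$.*

*Proof.* Hadamard matrices exist in orders $2$ and $12$, and hence in all orders $2^i12^j$. Since $\log12/\log2$ is irrational, consecutive numbers of this form have ratio tending to one. We can thus choose such orders $n_\omega=n_{\omega'}$ so that $\alpha_\omega=n_\omega/n_0$ satisfies (6.2).

Let $W_\omega$ be an orthogonal matrix of order $n_\omega$ with entries $\pm n_\omega^{-1/2}$. We form Kronecker products with one factor for each $(i,j)\in\Gamma^2$. In $U_a$, this factor is $W_{i-j}$ if $i=a$, and $I$ otherwise. In $\tilde U_b$, it is $I$ if $j=b$, and $W_{i-j}$ otherwise.

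The corresponding factor of $U_a^\top\tilde U_b$ is a normalized Hadamard matrix when $(i,j)=(a,b)$, and also when $i\ne a$ and $j\ne b$. In all other cases it is $I$. With $n_*=\prod_\omega n_\omega$, the orders of the Hadamard factors multiply to $n_*^{|\Gamma|-2}n_{a-b}^2$. Take $\kappa=n_0n_*^{|\Gamma|/2-1}$. $\square$

Let $Q_-(x)$ be the block matrix with blocks $x_{a-b}U_a^\top\tilde U_b$, and let $q$ be its order. Its singular values are the numbers $|x[\chi]|$, and

$$Q_-(x)^{-\top}=Q_-(\check x),\qquad\check x_\omega=\frac1{|\Gamma|}\sum_\chi\frac{\chi(\omega)}{x[\chi]}.\tag{6.7}$$

Each row and column of $U_a^\top\tilde U_b$ has $(\kappa\alpha_{a-b})^2$ nonzero entries. So all rows and columns of $Q_-(x)$ have the same multiset of absolute values. The integer $q$ depends only on $(\rho_1,\rho_2)$.

**Theorem 6.1 (Divergence with exact gradients).** *Let $0<\rho_1<\sqrt{\rho_2}<1$ and $p=2q$. Let $Y$ be the noiseless scene of rank $p$ formed by the $3q$ pixels*

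$$\frac12\begin{pmatrix}e_i\\e_i\end{pmatrix},\qquad\frac1p\begin{pmatrix}\mathbf 1\pm e_i\\\mathbf 1\mp e_i\end{pmatrix}\qquad(1\le i\le q),$$

*all of which lie in $\mathcal S_p$. For all $\lambda,\delta,\tau_0>0$ and $1/2<\gamma\le1$, there is $Q^0\in\Omega$ from which the ADAM iterates remain in $\Omega$ and satisfy (1.4). Such initial matrices fill a nonempty open subset of an affine subspace of $\mathbb R^{p\times p}$.*

*Proof.* For $q\times q$ matrices $Q_+$ and $Q_-$, write

$$[Q_+,Q_-]=\frac12\begin{pmatrix}Q_++Q_-&Q_+-Q_-\\Q_+-Q_-&Q_++Q_-\end{pmatrix}.$$

This matrix is orthogonally similar to $\operatorname{diag}(Q_+,Q_-)$. Put $E=\mathbf 1\mathbf 1^\top/q$, and let $a_0,a_1>1$ solve

$$a_0(a_0-1)=2\lambda,\qquad3a_1(a_1-1)=2\lambda.$$

Fix $Q_+=a_0(I-E)+a_1E$. We compute the gradient at $Q=[Q_+,Q_-]$, where $Q_-=Q_-(x)$ and $x\in\mathcal X$. Recall that $\Pi(z)=(z+t\mathbf 1)_+$, where $t$ is the unique number that makes the entries sum to one [15].

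For a pixel $y$ of the first kind, $Qy$ equals $a_0y$ plus a multiple of $\mathbf 1$. Hence $\Pi(Qy)=y$. These pixels contribute $[\frac12(Q_+-I),0]$ to (1.2).

For a pixel $y$ of the second kind,

$$Qy=\frac1p\begin{pmatrix}a_1\mathbf 1\pm Q_-e_i\\a_1\mathbf 1\mp Q_-e_i\end{pmatrix},\qquad \Pi(Qy)=\frac1p\begin{pmatrix}(t\mathbf 1\pm Q_-e_i)_+\\(t\mathbf 1\mp Q_-e_i)_+\end{pmatrix}.$$

By the multiset property, $t$ depends neither on $i$ nor on the sign. Let $f_\pm(z)=\frac12\big((t+z)_+\pm(t-z)_+\big)$, applied entrywise. Every column of $f_+(Q_-)$ sums to $q$. Since $f_+$ is even, so does every row. The cross terms cancel between the two signs, and these pixels contribute

$$\big[(a_1-1)E,\ q^{-2}(Q_--f_-(Q_-))\big].$$

The choice of $a_0$ and $a_1$ gives $\frac12(Q_+-I)+(a_1-1)E=\lambda Q_+^{-\top}$. Therefore

$$\nabla\psi(Q)=\big[0,\ q^{-2}(Q_--f_-(Q_-))-\lambda Q_-^{-\top}\big].$$

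The function $f_-$ is odd and satisfies $|f_-(z)|\le|z|$. By Lemma 6.2, $f_-(Q_-(x))=Q_-(\tilde x)$ for some $\tilde x\in\mathcal X$ with $\|\tilde x\|\le\|x\|$. Together with (6.7), this gives

$$-\nabla\psi(Q)=\frac{4\lambda}{|\Gamma|}[0,Q_-(g)],$$

where $g$ has the form in (6.1), with $C_\Delta=|\Gamma|/(2\lambda q^2)$.

Each entry of $-\nabla\psi(Q)$ is thus either identically zero or equal to $\pm2\lambda g_\omega/(|\Gamma|\kappa\alpha_\omega)$ for some $\omega$. In the latter case, the same entry of $Q$ is a constant plus $\pm x_\omega/(2\kappa\alpha_\omega)$, with the same sign.

ADAM acts entrywise and is odd in its inputs. It therefore preserves the affine space $\{[Q_+,Q_-(x)]:x\in\mathcal X\}$. On that space it is exactly (6.1), with $\tau_0$ replaced by $2\kappa\tau_0$ and $\delta_\omega=\delta\,(|\Gamma|\kappa\alpha_\omega/(2\lambda))^2$.

Proposition 6.1 now gives $\|Q^k\|\asymp S_k$ and $\|(Q^k)^{-1}\|\asymp1/\tau_k$. In (1.2), the data term is $O(S_k)=o(1/\tau_k)$, so $\|\nabla\psi(Q^k)\|\asymp1/\tau_k$. In (1.1), the data term has order $S_k^2$, while $\log|\det Q^k|=O(\log k)=o(S_k^2)$. Hence $\psi(Q^k)\asymp S_k^2$. $\square$

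For general logarithmic barriers, the same construction gives divergence from a set of positive measure.

**Corollary 6.1 (Divergence from an open set).** *Let $0<\rho_1<\sqrt{\rho_2}<1$. There is a nonzero homogeneous polynomial $P$ on a Euclidean space with the following property. Let $f$ be continuously differentiable with $\|\nabla f(x)\|\le C(1+\|x\|)$, for example $f(x)=\|x\|^2/2$. For all $\lambda,\delta>0$ and all steps (1.3), ADAM applied to $f-\lambda\log|P|$ satisfies $\|x^k\|\asymp S_k$ from a nonempty open set of initial points.*

*Proof.* Take $P(x)=\prod_\chi x[\chi]$ on $\mathcal X$, and use one coordinate $x_\omega/\alpha_\omega$ for each orbit $\{\omega,\omega'\}$. The negative partial derivative in that coordinate is a fixed positive multiple of an input of the form in (6.1). So ADAM in these coordinates is (6.1), and Proposition 6.1 applies. $\square$

**Remark 6.1 (Limits of the example).** The dimension $p$ is very large, and we have not estimated it. The initial matrices in Theorem 6.1 are nearly singular and lie in a proper affine subspace. The theorem therefore makes no claim about random initialization, or about the choice $Q^0=I$ in the experiments of [1]. It rules out a convergence theorem valid for all scenes and all initial matrices, even when the gradients are exact and every iterate is nonsingular.

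## 7. Conclusions

For at least two endmembers and a constant batch size, the convergence theorem of [1] can apply only to the full batch. In that case, its assumptions on the iterates can be replaced by $\tau_k\|(Q^k)^{-1}\|=o(1)$, but not by $\tau_k\|(Q^k)^{-1}\|=O(1)$. For all $0<\rho_1<\sqrt{\rho_2}<1$, there are instances on which ADAM sustains its own oscillation next to the singular matrices, and the resulting bias drives the objective to infinity. It remains open whether this can happen for small $p$, or from a set of initial matrices of positive measure in $\mathbb R^{p\times p}$.
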